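\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal X}
\newcommand{\xfree}{\mathcal X_{\mathrm{free}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\xgoal}{x_{\mathrm{goal}}}
\newcommand{\FMT}{FMT$^*$\xspace}
\newcommand{\PRM}{PRM$^*$\xspace}
\newcommand{\med}{\operatorname{med}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\Var}{\operatorname{Var}}

\title{Volumetric Marching Tree: the Collision-Check\\ Complexity of Near-Optimal Motion Planning\\ in Many Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many collision-checks near-optimal motion planning requires when the dimension $d$ is not treated as a constant. The planner is given a clearance $\delta$ and may ask whether straight segments are collision-free. The obstacles are arbitrary. Let $c_\delta$ be the optimal length among paths of clearance $\delta$, and let $N$ be the volume of the free space divided by that of a ball of radius $\delta$. We present a lazy algorithm, the Volumetric Marching Tree algorithm (VMT), which with high probability returns a path of length at most $(1+\varepsilon)c_\delta+9\delta$ after $O(Nd^3\varepsilon^{-2}\log(d/(\varepsilon\delta)))$ checks. The implied constant is absolute, whereas earlier guarantees exceed $N$ by a factor exponential in $d$. Conversely, for $\delta\le\min\{1/d,1/200\}$, every planner needs $\Omega(N/\sqrt d)$ checks in the worst case to find any path. These bounds count collision-checks, not arithmetic operations. We also find a closed formula for the worst-case stretch of \PRM as $d\to\infty$, when the sample spacing and the connection radius are fixed multiples of $\delta$. The formula is a lower bound for \FMT, and \FMT attains it as the radius becomes small relative to $\delta$. In particular, to exponential order, both algorithms need $(1-s^{-2})^{-d/2}$ neighbors per sample to achieve stretch $s$.
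\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling-based planners are used mainly for robots with many degrees of freedom, whose free space is too complicated to construct and can only be examined through a collision detector \citep{Kavraki96,LaValle01}. Calls to the detector are often the expensive part of planning. The number of calls needed to find a good path, and its growth with the dimension, is therefore a basic quantity in motion planning. It is the subject of this paper.

The standard guarantees fix the dimension $d$ and let the number of samples $n$ grow. In this regime \PRM and RRT$^*$ are asymptotically optimal with $O(n\log n)$ collision-checks \citep{Karaman11}. The Fast Marching Tree algorithm (\FMT) of \citet{Janson15} lowers the count to $O(n)$ by checking edges lazily. Later work treats deterministic samples \citep{Janson18} and smaller connection radii \citep{Solovey20}. However, the bound for \FMT relies on most samples being more than one connection radius from the obstacles, and so says little at a given resolution when $d$ is large. Other lazy methods economize on checks within a given roadmap \citep{Bohlin00,Dellin16,Haghtalab18}, but may still examine most of its edges.

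Guarantees that are explicit in $d$ compare the returned path with the best path of clearance $\delta$. Their natural unit is the ratio $N$ of the volume of the free space to the volume of a ball of radius $\delta$. \citet{Tsao20} obtain stretch $1+\varepsilon$ from any sample set with covering radius $\delta\varepsilon/\sqrt{1+\varepsilon^2}$, and \citet{Dayan23} and \citet{Panasoff25} construct better sets of this kind. Such a roadmap has at least $N\varepsilon^{-d}$ samples, each with roughly $(2+2/\varepsilon)^d$ neighbors or more. Even for feasibility, the necessary and sufficient sample sizes of \citet{Tsao20} differ by a factor of about $2^d$. To our knowledge, it has not been determined which of these exponential factors are unavoidable.

\emph{Statement of Contributions}: We show that, for collision-checks, all of them can be removed. We introduce the Volumetric Marching Tree algorithm (VMT). For arbitrary obstacles in any dimension, with high probability it comes within a factor $1+\varepsilon$ and an additive $9\delta$ of the best path of clearance $\delta$, using
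\[
O\Bigl(N\,d^3\,\varepsilon^{-2}\log\frac{d}{\varepsilon\delta}\Bigr)
\]
checks, with an absolute implied constant. For $\delta\le\min\{1/d,1/200\}$ we prove a worst-case lower bound of $\Omega(N/\sqrt d)$, even for feasibility. In that range the complexity of the problem is thus the volume ratio $N$, up to a factor polynomial in $d$, $1/\varepsilon$, and $\log(1/\delta)$. We do not improve the arithmetic cost of planning, which for VMT is $(d/(\varepsilon\delta))^{O(d)}$.

We then determine how far the existing algorithms are from this bound. Suppose \PRM uses $N\rho^{-d}$ random samples and connection radius $r\delta$, with $\rho\in(0,1)$ and $r$ fixed. As $d\to\infty$, its worst-case stretch is
\[
\Bigl(1-\frac{2\bigl(1-\sqrt{1-\rho^2}\bigr)}{r^2}\Bigr)^{-1/2}
\]
when the bracket is positive, and infinite otherwise. This holds up to an additive $O(\delta)$ in length, for paths whose length in units of $\delta$ is less than doubly exponential in $d$. The same formula bounds \FMT from below, and is tight for \FMT as $r\to0$. Finally, we show that any roadmap fixed before the obstacles and the query are known needs exponentially more than $N$ edges to guarantee bounded stretch at small clearance. Adaptive collision-checking, the idea behind \FMT, can therefore save a factor exponential in the dimension.

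Several ingredients come from elsewhere. The one-pass lazy tree follows \citet{Janson15}. Routing through a random intermediate point is due to \citet{Valiant81}. Our count of collisions is related to potential arguments for adaptively chosen bounded densities in learning theory \citep{Xie23,Block24}. High-dimensional random geometric graphs were compared with branching random walks by \citet{Penrose96}, and Gram determinants are used to count configurations of random vectors by \citet{Herold17}.

\emph{Organization}: Section \ref{sec:setup} states the problem. Section \ref{sec:alg} describes VMT, and Section \ref{sec:analysis} gives the upper and lower bounds. Section \ref{sec:ext} contains two extensions. Section \ref{sec:comp} treats \FMT, \PRM, and fixed roadmaps, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\emph{Notation}: We write $B(x;r)$ for the closed Euclidean ball, $\zeta_d$ for the volume of the unit ball in $\reals^d$, $\mu$ for Lebesgue measure, and $|S|$ for the cardinality of a set $S$. Logarithms are natural. We use the standard bounds $\zeta_{d-1}\le\sqrt d\,\zeta_d$ and $\zeta_d\le(2\pi e/d)^{d/2}$. The second is tight up to a factor $O(\sqrt d)$.

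\section{Problem Setup}\label{sec:setup}

Let $\X=[0,1]^d$ with $d\ge2$, and let the free space $\xfree$ be any closed subset of $\X$. A planner learns about $\xfree$ only through \emph{collision-checks}. A check takes two points, possibly equal, and reports whether the closed segment between them lies in $\xfree$.

A path is a continuous curve of finite length. It is \emph{feasible} if it runs from $\xinit$ to $\xgoal$ inside $\xfree$. It is \emph{$\delta$-clear} if $B(x;\delta)\subseteq\xfree$ for each of its points $x$. Let $c_\delta$ be the infimum of the lengths of feasible $\delta$-clear paths. The planner is given $\delta\in(0,1/2)$ and $\varepsilon\in(0,1]$. We assume throughout that $B(\xinit;\delta)\subseteq\xfree$, since otherwise $c_\delta=\infty$.

\begin{quote}
{\bf Near-optimal planning problem}: Using as few collision-checks as possible, find a feasible path of length at most $(1+\varepsilon)c_\delta+O(\delta)$ whenever $c_\delta<\infty$.
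\end{quote}

We call the factor multiplying $c_\delta$ the \emph{stretch}. Our bounds are stated in terms of the \emph{volume ratio}
\[
N:=\frac{\mu(\xfree)}{\zeta_d\,\delta^d}\ge1,
\]
which VMT does not need to know.

\section{The Volumetric Marching Tree Algorithm (VMT)}\label{sec:alg}

Section \ref{sub:high} explains the design, Section \ref{sub:detail} defines the algorithm, and Section \ref{sub:basic} records two basic properties.

\subsection{High-Level Description}\label{sub:high}

Like \FMT, the algorithm grows a tree over random samples in order of increasing cost, and connects each sample at most once. It uses only polynomially many samples per ball of radius $\delta$, so successful connections are affordable. The difficulty is to limit the failed ones, since each sample has exponentially many possible parents. VMT has three features for this purpose.
\begin{itemize}
\item It marches over \emph{balls}. A ball is reached when half of its samples are in the tree. There are far more balls than samples, but keeping track of them requires no collision-checks.
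\item It connects samples by \emph{random curves} that follow a chain of balls. In high dimension, the straight segment between two random points of a ball passes through a core of exponentially small relative volume, where a small obstacle could block it. Our curves stay uniformly distributed in each ball of the chain.
\item It \emph{marks} points found to be close to an obstacle, and discards every ball that contains a mark. Because the curves are uniformly distributed, the marks are spread out, and their number can be bounded by volume.
\end{itemize}
Each iteration either connects a sample or creates a mark, with at least constant probability.

\subsection{Detailed Description}\label{sub:detail}

The parameters are
\begin{gather*}
\eta=\frac{\delta}{4d},\qquad R=\delta-4\eta,\qquad v=\zeta_dR^d,\qquad h=\frac{\varepsilon\eta}{4\sqrt d},\\
\Lambda=d\log\frac1h,\qquad J=2\Bigl\lceil\frac{51d}{\varepsilon}\Bigr\rceil,\qquad m=256(J+2)\Lambda,\qquad n=\Bigl\lceil\frac mv\Bigr\rceil .
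\end{gather*}
Since $(1-1/d)^d\ge1/4$, we have $\mu(\xfree)/v\le4N$.

Write $B_z=B(z;R)$. The set of \emph{centers} is $Z=\{z\in h\mathbb Z^d:B_z\subseteq\X\}$, so $|Z|\le e^\Lambda$. A \emph{guide} is a sequence $\gamma=(z_0,\dots,z_J)$ of centers with $\|z_{i+1}-z_i\|\le\eta$, where repetitions are allowed. Its length is $\ell(\gamma)=\sum_i\|z_{i+1}-z_i\|$.

Let $\mathbb S$ be the unit sphere in $\reals^{d+2}$, and let $\Pi$ be the projection onto the first $d$ coordinates. A \emph{random lift} of a point $u$ in the unit ball of $\reals^d$ is
\[
\bigl(u,\ \sqrt{1-\|u\|^2}\cos\phi,\ \sqrt{1-\|u\|^2}\sin\phi\bigr)\in\mathbb S,
\]
where $\phi$ is a uniform angle. It is classical that $\Pi$ maps the uniform law on $\mathbb S$ to the uniform law on the ball. Hence a random lift of a uniform point is uniform on $\mathbb S$.

For $p\in B_{z_0}$ and $q\in B_{z_J}$, the random polygonal curve $\texttt{Curve}(\gamma,p,q)$ is defined as follows. Let $\omega_0$ and $\omega_J$ be random lifts of $(p-z_0)/R$ and $(q-z_J)/R$, and let $\omega_{J/2}$ be uniform on $\mathbb S$, all independent. Place the other $\omega_i$ at equal spacing on the shortest arcs from $\omega_0$ to $\omega_{J/2}$ and from $\omega_{J/2}$ to $\omega_J$. The vertices of the curve are
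\[
y_i=z_i+R\,\Pi\omega_i,\qquad 0\le i\le J .
\]
An index $i<J$ is an \emph{exit} if $y_i\in\xfree$ but the segment from $y_i$ to $y_{i+1}$ is not collision-free. A curve that starts in $\xfree$ is collision-free exactly when it has no exit.

The algorithm draws a set $V$ of $n$ samples, which are not collision-checked when drawn. Each sample $p$ has a label $c(p)$, which is infinite until $p$ joins the tree. Let $V_z=V\cap B_z$, and let $\med(z)$ be the $\lceil|V_z|/2\rceil$-th smallest label in $V_z$. A guide is a \emph{candidate} if $\med(z_0)<\infty$, $\med(z_J)=\infty$, and none of its balls $B_{z_i}$ contains a mark. Its key is
\[
\key(\gamma)=\med(z_0)+\ell(\gamma)+2\pi\delta .
\]
The full procedure is Algorithm \ref{alg}. Each iteration uses at most $3J$ collision-checks.

\begin{algorithm}[t]
\caption{Volumetric Marching Tree Algorithm (VMT)}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $n$ independent uniform samples $V$ from $\X$; report failure if some $V_z$ is empty
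\STATE Join each $p\in V\cap B(\xinit;\delta)$ to $\xinit$ by a segment, and set $c(p)=\delta$
\WHILE{there is a candidate}
\STATE Let $\gamma=(z_0,\dots,z_J)$ be a candidate of smallest key
\STATE Pick $p$ uniformly from $\{p\in V_{z_0}:c(p)\le\med(z_0)\}$
\STATE Pick $q$ uniformly from $\{q\in V_{z_J}:c(q)=\infty\}$
\STATE Draw $\texttt{Curve}(\gamma,p,q)$; if it is collision-free, add it to the tree and set $c(q)=\key(\gamma)$ \label{line:connect}
\STATE Pick $p'\in B_{z_0}$ and $q'\in B_{z_J}$ independently and uniformly \label{line:probe}
\STATE Draw $\texttt{Curve}(\gamma,p',q')$; if it has an exit, mark the vertex $y_i$ at its first exit \label{line:mark}
\ENDWHILE
\STATE Given $\xgoal$, take the tree sample of smallest label in $B(\xgoal;\delta)$ \label{line:query}
\STATE If it exists and its segment to $\xgoal$ is collision-free, return the resulting path; otherwise report failure
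\end{algorithmic}
\end{algorithm}

\subsection{Basic Properties}\label{sub:basic}

\begin{lemma}[Random curves]\label{lem:curve}
The curve $\texttt{\upshape Curve}(\gamma,p,q)$ has the following properties.
\begin{enumerate}
\item[(a)] It joins $p$ to $q$, its segments have length at most $2\eta$, and its total length is at most $\ell(\gamma)+2\pi\delta$.
\item[(b)] The law of $(y_0,\dots,y_{J/2})$ does not depend on $q$, and the law of $(y_{J/2},\dots,y_J)$ does not depend on $p$.
\item[(c)] If $p$ and $q$ are independent and uniform in their balls, then each $y_i$ is uniform in $B_{z_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each arc has length at most $\pi$, so $R\|\omega_{i+1}-\omega_i\|\le2\pi\delta/J\le\eta$. This gives (a). Part (b) is immediate from the construction. In (c), the points $\omega_0,\omega_{J/2},\omega_J$ are independent and uniform. Interpolation along shortest arcs commutes with rotations, so each $\omega_i$ has a rotation-invariant law and is uniform on $\mathbb S$.
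\end{proof}

By (a), the tree path to a sample $p$ has length at most $c(p)$.

\begin{lemma}[One-pass property]\label{lem:pass}
Labels are assigned in nondecreasing order. If the while loop ends, then every guide whose balls contain no mark satisfies
\begin{equation}\label{eq:bellman}
\med(z_J)\le\med(z_0)+\ell(\gamma)+2\pi\delta .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on the iterations. The first key exceeds the initial label $\delta$. While labels are assigned in nondecreasing order, a median that becomes finite equals the label just assigned and does not change afterward. The key of a candidate is therefore constant. A new candidate appears only when $\med(z_0)$ becomes finite, and its key then exceeds the current one. So the smallest key never decreases.

For \eqref{eq:bellman}, suppose $\med(z_0)<\infty$ at the end. Since $\gamma$ is not a candidate, $\med(z_J)$ is also finite. If it became finite no later than $\med(z_0)$, then $\med(z_J)\le\med(z_0)$. Otherwise $\gamma$ was a candidate in the iteration that made $\med(z_J)$ finite, and the label assigned in that iteration was at most $\key(\gamma)$.
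\end{proof}

\section{Analysis of VMT}\label{sec:analysis}

\subsection{Path Quality and Number of Collision-Checks}

Our main result is the following.

\begin{theorem}[Guarantee for VMT]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $\delta\in(0,1/2)$, and $\varepsilon\in(0,1]$, and let $\xfree\subseteq\X$ be any closed set containing $B(\xinit;\delta)$. With probability at least $1-\delta^d$, VMT completes its tree after at most
\[
C\,N\,d^3\,\varepsilon^{-2}\log\frac{d}{\varepsilon\delta}
\]
collision-checks. On the same event, for every $\xgoal$ with $c_\delta<\infty$, one further check yields a feasible path of length at most $(1+\varepsilon)c_\delta+9\delta$.
\end{theorem}

\begin{proof}
Condition on $V$ and on the first $t-1$ iterations. Let $a_t$ be the conditional probability that iteration $t$ connects a sample, and $\beta_t$ the conditional probability that it creates a mark. Both are zero if the loop has ended. We use three lemmas, which are proved in Appendix \ref{app:lemmas}.

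\begin{lemma}[Progress]\label{lem:progress}
With probability at least $1-3e^{-\Lambda}$, every $V_z$ is nonempty and every iteration that is performed satisfies $a_t+4\beta_t\ge3/4$.
\end{lemma}

\begin{lemma}[Few connections]\label{lem:conn}
With probability at least $1-2e^{-\Lambda}$, we have $\sum_ta_t\le21mN$.
\end{lemma}

\begin{lemma}[Few marks]\label{lem:marks}
With probability at least $1-e^{-\Lambda}$, for all $T\ge1$,
\[
\Bigl(\sum_{t\le T}\beta_t\Bigr)^2\le24\,NJ\Lambda T .
\]
\end{lemma}

All three conclusions hold except with probability $6e^{-\Lambda}=6h^d\le\delta^d$. In that case, if at least $T$ iterations are performed, then
\[
\tfrac34T\le21mN+4\sqrt{24NJ\Lambda T}\le21mN+\tfrac14T+384NJ\Lambda .
\]
Since $m\ge256J\Lambda$, this gives $T\le45mN$. The loop therefore ends after at most $135JmN$ checks, which is the stated bound.

It remains to bound the length. Let $\sigma$ be a feasible $\delta$-clear path of length $L$. Cut it into $\lceil2L/\eta\rceil$ pieces of length at most $\eta/2$, and round their endpoints to $h\mathbb Z^d$. Each point moves by at most $\varepsilon\eta/8$. The rounded sequence has steps of length at most $\eta$ and total length at most $(1+\varepsilon/2)L+\eta/4$.

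For each rounded point $z$, the ball $B_z$ lies within distance $\delta-3\eta$ of a point of $\sigma$. Hence $z\in Z$. Moreover, $B_z$ never contains a mark, because every mark is within $2\eta$ of a point outside $\xfree$.

Split the rounded sequence into at most $2L/(\eta J)+1$ guides, repeating the last center if necessary. The first ball lies in $B(\xinit;\delta)$, so its median is $\delta$. Summing \eqref{eq:bellman}, the median of the last ball is at most
\[
\delta+\Bigl(1+\frac\varepsilon2\Bigr)L+\frac\eta4+\frac{16\pi d}{J}L+2\pi\delta\le(1+\varepsilon)L+8\delta .
\]
That ball lies in $B(\xgoal;\delta)\subseteq\xfree$. So the sample chosen in line \ref{line:query} exists, its label obeys the same bound, and its segment to $\xgoal$ is collision-free with length at most $\delta$. Taking the infimum over $\sigma$ completes the proof.
\end{proof}

\subsection{Lower Bound}

The next theorem, proved in Appendix \ref{app:lower}, uses the familiar device of walls with hidden openings. It allows adaptive, randomized planners and checks of any length.

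\begin{theorem}[Lower bound for all planners]\label{thm:lower}
Let $d\ge2$ and $\delta\le1/200$. Suppose a planner makes at most $Q$ collision-checks and, on every problem with $c_\delta<\infty$, returns a feasible path with probability at least $2/3$. Then
\[
Q\ge\frac{(1-2\delta)^d}{28\sqrt d}\cdot\frac1{\zeta_d\delta^d}.
\]
\end{theorem}

The last factor is at least $N$ for every problem, and $(1-2\delta)^d$ is bounded below by an absolute constant if also $\delta\le1/d$. In that range Theorem \ref{thm:main} is worst-case optimal up to a factor $O(d^{7/2}\varepsilon^{-2}\log(d/(\varepsilon\delta)))$.

\subsection{Computational Complexity}

A candidate of smallest key can be found by $J$ rounds of dynamic programming over $Z$. On the event of Theorem \ref{thm:main}, the total number of operations on real numbers is therefore $(d/(\varepsilon\delta))^{O(d)}$. This is much larger than the number of collision-checks. VMT shows how much information about the obstacles is needed, and we make no claim about its speed in practice.

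\section{Extensions}\label{sec:ext}

We give two extensions. The first removes the factor $1+\varepsilon$, and the second treats passages that are narrow in only some directions.

\subsection{Removing the Multiplicative Error}

\begin{corollary}[Additive error only]
With probability at least $1-\delta^d$, a feasible path of length at most $c_\delta+10\delta$ can be found with $O(Nd^6\delta^{-2}\log(d/\delta))$ collision-checks, whenever $c_\delta<\infty$.
\end{corollary}
\begin{proof}
Put $\varepsilon=\delta d^{-3/2}$ and $\delta'=\delta-\delta/(2d)$. Shrink a $\delta$-clear path by the factor $1-\varepsilon$ about the center of $\X$, and reconnect its endpoints by segments. No point moves by more than $\delta/(2d)$, so $c_{\delta'}\le(1-\varepsilon)c_\delta+\delta/d$. Now apply Theorem \ref{thm:main} with clearance $\delta'$, whose volume ratio is at most $2N$.
\end{proof}

\subsection{Anisotropic Clearance}

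Fix $\delta\le D\le1$ and $v_0>0$. Call a pair $(x,A)\in\reals^d\times\reals^{d\times d}$ \emph{admissible} if the singular values of $A$ lie in $[\delta,D]$ and the ellipsoid $x+A\,B(0;1)$ lies in $\xfree$ and has volume at least $v_0$. A \emph{tube} is a path of admissible pairs. Its cost is its length in the norm $\|x\|+\|A\|_{\mathrm{op}}$.

\begin{theorem}[Ellipsoidal tubes]
Suppose the planner is given $\delta,D,v_0,\varepsilon$ and admissible pairs at $\xinit$ and $\xgoal$, and that some unknown tube of cost $L$ joins these pairs. With probability at least $1-\delta^d$, a feasible path of length at most $(1+\varepsilon)L+9D$ can be found with
\[
O\Bigl(\frac{\mu(\xfree)}{v_0}\,\frac{d^4D^2}{\varepsilon^2\delta^2}\log\frac d{\varepsilon\delta}\Bigr)
\]
collision-checks.
\end{theorem}
\begin{proof}
Keep $\eta$ and the formulas for $m$ and $n$. Set $h=\varepsilon\eta/(8d)$, $v=v_0/8$, $J=2\lceil51dD/(\varepsilon\delta)\rceil$, and $\Lambda=(d^2+d)\log(5/h)$. A center is now a pair $z=(x,A)$ with entries in $h\mathbb Z$ such that $B_z:=x+(1-1/d)A\,B(0;1)$ lies in $\X$, has volume at least $v$, and has semi-axes at most $D$. Again $|Z|\le e^\Lambda$. Measure guides in the norm above, and put $y_i=x_i+(1-1/d)A_i\Pi\omega_i$. Replace $\delta$ by $D$ in the keys and initial labels, and replace the balls at $\xinit$ and $\xgoal$ by the given ellipsoids.

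Lemmas \ref{lem:curve} and \ref{lem:pass} hold with $D$ in place of $\delta$. The proofs of Lemmas \ref{lem:progress}--\ref{lem:marks} use only Lemma \ref{lem:curve}, the bounds $|Z|\le e^\Lambda$ and $\mu(B_z)\ge v$, and $N\ge1$ with $1\le\mu(\xfree)/v\le4N$. They therefore hold with $N=2\mu(\xfree)/v_0$.

Rounding an admissible pair moves it by at most $hd=\varepsilon\eta/8$ and multiplies $|\det A|$ by at least $(1-1/(32d))^d\ge1/2$. The result $z$ is thus a center. The $3\eta$-neighborhood of $B_z$ lies in the original ellipsoid, because shrinking that ellipsoid by the factor $1-1/d$ leaves a margin of at least $\delta/d=4\eta$. The length estimate of Theorem \ref{thm:main} now applies with $D$ in place of $\delta$.
\end{proof}

\section{Comparison with \FMT, \PRM, and Fixed Roadmaps}\label{sec:comp}

\subsection{The Stretch of \FMT and \PRM in Many Dimensions}

Both algorithms use $\xinit$, $\xgoal$, and $n$ independent uniform samples from $\xfree$. Two points are neighbors if their distance is below the connection radius. \PRM returns a shortest path of collision-free edges between neighbors. \FMT returns some path of such edges, so its cost is never smaller. Failure counts as infinite cost.

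For $\rho\in(0,1)$ and $r>0$, define
\[
w(\rho)=\sqrt{2\bigl(1-\sqrt{1-\rho^2}\bigr)},\qquad
s^*(\rho,r)=\begin{cases}\bigl(1-w(\rho)^2/r^2\bigr)^{-1/2}&\text{if }r>w(\rho),\\ \infty&\text{otherwise.}\end{cases}
\]
A \emph{corridor} of length $L$ is the closed $\delta$-neighborhood of a segment of length $L$, with $\xinit$ and $\xgoal$ at the ends of the segment.

\begin{theorem}[Worst-case stretch]\label{thm:stretch}
Fix $\rho\in(0,1)$, $r>0$, and $s\ge1$. Use $n=\lceil N\rho^{-d}\rceil$ samples and connection radius $r\delta$. There are $C,\kappa,d_0>0$, depending only on $\rho,r,s$, such that the following hold for all $d\ge d_0$.
\begin{enumerate}
\item[(a)] If $s>s^*(\rho,r)$, then on every problem with $c_\delta<\infty$ the cost of \PRM is at most $s\,c_\delta+C\delta$, except with probability at most $C(1+c_\delta/\delta)\exp(-e^{\kappa d})$.
\item[(b)] If $\rho+r<1$ and $s>s^*\bigl(\frac{\rho}{1-r},\frac r{1-r}\bigr)$, the same holds for \FMT.
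\item[(c)] If $s<s^*(\rho,r)$ and $\xfree$ is a corridor of length at least $C\delta$, then both algorithms have cost greater than $s\,c_\delta$, except with probability at most $e^{-\kappa d}$.
\end{enumerate}
\end{theorem}

Thus, in this limit, no arrangement of obstacles is worse for \PRM than a straight corridor. A slightly weaker lower bound holds on every problem and for every sample size.

\begin{theorem}[Number of neighbors]\label{thm:neigh}
Fix $\chi>1$ and $1\le s<(1-\chi^{-2})^{-1/2}$. There are $C,\kappa,d_0>0$, depending only on $\chi$ and $s$, with the following property. Suppose $d\ge d_0$ and the connection radius $r_n$ satisfies
\[
n\zeta_dr_n^d/\mu(\xfree)\le\chi^d\qquad\text{and}\qquad\|\xgoal-\xinit\|\ge Cr_n .
\]
Then both algorithms have cost greater than $s\|\xgoal-\xinit\|$, except with probability at most $e^{-\kappa d}$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:stretch}. We note three consequences, writing $k=(r/\rho)^d$ for the mean number of samples in an obstacle-free connection ball.

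First, $w(\rho)/\rho\to1$ as $\rho\to0$. So for both algorithms, the infimum of the values of $k^{1/d}$ that achieve stretch $s>1$ is exactly $(1-s^{-2})^{-1/2}$.

Second, \citet{Janson15} recommend the radius for which $k=2^d(e/d)\log n$. Suppose $\log n=e^{o(d)}$ and the endpoints are many radii apart. By Theorem \ref{thm:neigh}, the returned path is then asymptotically longer than the straight line by a factor of at least $2/\sqrt3$, or about $15\%$, even without obstacles.

Third, the number of checks made by \PRM in open space is governed by $nk\approx N(r/\rho^2)^d$. With $\nu=\sqrt{1-\rho^2}$, the ratio $w(\rho)/\rho^2=\sqrt{2(1-\nu)}/(1-\nu^2)$ is smallest at $\nu=1/3$. So the best tuning that guarantees stretch $s$ has, to exponential order,
\[
nk\approx N\biggl(\frac{3\sqrt3}{4\sqrt{1-s^{-2}}}\biggr)^d .
\]
For $s=1.1$ this is about $3.12^dN$. The covering bounds quoted in Section \ref{sec:intro} give about $220^dN$ edges, while VMT needs $O(Nd^3\log(d/\delta))$ checks.

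\subsection{Fixed Roadmaps}

Lattices and other designed roadmaps also pay an exponential factor.

\begin{theorem}[Lower bound for fixed roadmaps]
Let $s\ge1$ and $K>2$ with $(K+2)\delta<1$, and put $\theta=\arccos\frac{K-2}{sK}$. Let $\mathcal E$ be a possibly random set of segments, chosen independently of the obstacles and the query. Suppose that for every corridor of length $K\delta$ in $\X$, with probability at least $1/2$, the segments lying in the corridor contain a path of length at most $sK\delta$ between the $\delta$-balls at its ends. Then
\[
\mathbb E|\mathcal E|\ge\frac{(1-(K+2)\delta)^d}{2(1+K\sqrt d)}\cdot\frac{(\sin\theta)^{-(d-1)}}{\zeta_d\delta^d}.
\]
\end{theorem}
\begin{proof}
Choose the midpoint of the corridor uniformly from the central cube of side $1-(K+2)\delta$, and choose its direction independently and uniformly. The required path advances at least $(K-2)\delta$ along the axis, so it uses a segment at angle at most $\theta$ to the axis. A fixed segment makes such an angle with probability at most $\sin^{d-1}\theta$. Given the direction, it lies in the corridor with probability at most the volume of the corridor divided by $(1-(K+2)\delta)^d$. That volume is at most $(1+K\sqrt d)\zeta_d\delta^d$. A union bound gives the result.
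\end{proof}

\section{Conclusions}\label{sec:conc}

For $\delta\le\min\{1/d,1/200\}$, the worst-case number of collision-checks needed for near-optimal planning is the volume ratio $N$, up to a factor polynomial in $d$, $1/\varepsilon$, and $\log(1/\delta)$. A lazy marching algorithm attains this bound. \PRM misses it by an exponential factor, whose base we have computed.

Several questions remain. First, we do not know whether the running time can also be brought within a polynomial factor of $N$. Second, our bounds for \FMT do not match when its radius is comparable to the clearance. Third, the polynomial factor in Theorem \ref{thm:main} has not been optimized. Finally, an extension to differential constraints would need dynamically feasible curves with the uniformity property of Lemma \ref{lem:curve}.

\appendix

\section{Proofs for Lemmas \ref{lem:progress}--\ref{lem:marks}}\label{app:lemmas}

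We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$.

\begin{proof}[Proof of Lemma \ref{lem:progress}]
Fix a guide $\gamma$, and let $\beta(\gamma)$ be the probability that lines \ref{line:probe}--\ref{line:mark} create a mark when run on it. Let $f(p)$ be the probability that $\texttt{Curve}(\gamma,p,q)$ has an exit $i<J/2$, and let $g(q)$ be the probability that it has an exit $i\ge J/2$. These are well defined by Lemma \ref{lem:curve}(b) and do not depend on $V$. The mean of $f$ over $B_{z_0}$ and the mean of $g$ over $B_{z_J}$ are both at most $\beta(\gamma)$.

By the Chernoff bound, $|V_z|<m/2$ has probability at most $e^{-m/8}$. Given which samples fall in $B_z$, those samples are independent and uniform in $B_z$. By Hoeffding's inequality, the probability that $|V_{z_0}|\ge m/2$ and the average of $f$ over $V_{z_0}$ exceeds $\beta(\gamma)+1/16$ is at most $e^{-m/256}$. The same holds for $g$ and $V_{z_J}$. The total probability of these events, over all centers and guides, is at most
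\[
e^{\Lambda-m/8}+2e^{(J+1)\Lambda-m/256}\le3e^{-\Lambda}.
\]

Suppose none of them occurs. In any iteration, $p$ is uniform over at least half of $V_{z_0}$, and $q$ is uniform over at least half of $V_{z_J}$. Since $p$ is in the tree, it lies in $\xfree$, so line \ref{line:connect} fails only if the curve has an exit. Therefore
\[
1-a_t\le\mathbb Ef(p)+\mathbb Eg(q)\le4\bigl(\beta_t+\tfrac1{16}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conn}]
Let $S_T$ be the number of connections made in the first $T$ iterations. Only samples in $\xfree$ are connected, each at most once. The number of such samples is binomial with mean between $m$ and $5mN$. So $S_T\le10mN$ for all $T$, except with probability $e^{-m/3}\le e^{-\Lambda}$.

Since $1-a+a/e\le e^{-a/2}$ for $a\in[0,1]$, the process $\exp(\frac12\sum_{t\le T}a_t-S_T)$ is a supermartingale. Except with probability $e^{-\Lambda}$, it never exceeds $e^\Lambda$. On both events, $\sum_ta_t\le20mN+2\Lambda\le21mN$.
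\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:marks}]
By Lemma \ref{lem:curve}(c), the mark of iteration $t$ has a conditional sub-probability density $u_t$. It vanishes outside $\xfree$ and satisfies
\begin{equation}\label{eq:dens}
\int u_t=\beta_t,\qquad u_t\le\frac1v\sum_{i<J}\mathbf 1_{B_{z_i}},
\end{equation}
where $(z_0,\dots,z_J)$ is the guide of that iteration. Set $u_t=0$ after the loop ends, and put $H_t=u_1+\dots+u_t$.

We first show that a ball without a mark carries little $H_t$-mass. For a center $z$, let
\[
M_t=\mathbf 1\{B_z\text{ has no mark after iteration }t\}\,\exp\Bigl(\int_{B_z}H_t\Bigr).
\]
This is a supermartingale, because $(1-x)e^x\le1$. Except with probability $|Z|e^{-2\Lambda}\le e^{-\Lambda}$, we have $M_t\le e^{2\Lambda}$ for all $z$ and $t$. On this event, if $B_z$ has no mark at the start of iteration $t$, then
\[
\int_{B_z}H_t\le\int_{B_z}H_{t-1}+1\le3\Lambda .
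\]

This applies to every ball of the guide chosen in iteration $t$. By \eqref{eq:dens},
\[
\int H_t^2-\int H_{t-1}^2\le2\int u_tH_t\le\frac{6J\Lambda}{v}.
\]
Summing over $t$ and applying the Cauchy--Schwarz inequality on $\xfree$ gives
\[
\Bigl(\sum_{t\le T}\beta_t\Bigr)^2=\Bigl(\int H_T\Bigr)^2\le\mu(\xfree)\int H_T^2\le24NJ\Lambda T.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $x=(x_1,x_\perp)$, and let $W=\lfloor(1-2\delta)/(3\delta)\rfloor\ge1/(4\delta)$. For $1\le j\le W$, wall $j$ is the slab $3j\delta-\delta<x_1<3j\delta$. It is an obstacle except for the opening $\|x_\perp-o_j\|\le\delta$, where the $o_j$ are independent and uniform in $[\delta,1-\delta]^{d-1}$. Take $\xinit=(\delta,\frac12,\dots,\frac12)$ and $\xgoal=(1-\delta,\frac12,\dots,\frac12)$. The gaps between walls have width at least $2\delta$, so there is a $\delta$-clear path along the middles of the gaps and the axes of the openings.

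A \emph{test} of wall $j$ asks whether a given point of that wall lies in its opening. A hit reveals $o_j$. A collision-check can be simulated by tests, as follows. Go through the unrevealed walls that the segment meets, testing one point of the segment in each, and report a collision at the first miss. If there is no miss, the revealed openings determine the answer. Treat the returned path in the same way, as one more check. There are at most $Q+1$ misses and $W$ hits, and a feasible output reveals all $W$ openings.

Let $q=\zeta_{d-1}\delta^{d-1}/(1-2\delta)^{d-1}$. Since $\zeta_{d-1}\le2^{d-1}$, we have $q\le1/99$. Given the history, an unrevealed $o_j$ is uniform over the positions not excluded by misses, and each miss excludes a fraction at most $q$ of all positions. So a test of a wall with fewer than $1/(2q)$ earlier misses hits with probability at most $2q$. At most $2q(Q+1)$ walls receive $1/(2q)$ misses or more. Bounding the expected number of revealed openings gives
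\[
\tfrac23W\le4q(Q+1+W).
\]
Hence $Q\ge W/(6q)-2W\ge W/(7q)$. The claim follows from $W\ge1/(4\delta)$ and $\zeta_{d-1}\le\sqrt d\,\zeta_d$.
\end{proof}

\section{Proofs of the Stretch Bounds}\label{app:stretch}

Measure lengths in units of $\delta$. The sample density $\lambda=n/\mu(\xfree)$ then satisfies $\rho^{-d}\le\lambda\zeta_d\le2\rho^{-d}$. We first give a condition under which a pattern of points occurs among the samples.

\begin{lemma}[Patterns among the samples]\label{lem:gram}
Let $\Sigma$ be a positive definite $q\times q$ matrix whose principal submatrices satisfy $\det\Sigma_S>\rho^{2|S|}$ for all nonempty $S$. Fix $\xi>0$ and an integer $D$. There is $\kappa>0$ such that the following holds for all large $d$, uniformly over points $m_1,\dots,m_q\in\reals^d$ and subspaces $E$ of dimension at most $D$.

Call $(g_1,\dots,g_q)$ \emph{typical} if $|\langle g_i,g_j\rangle-\Sigma_{ij}|\le\xi$ for all $i,j$ and each $g_i$ has projection onto $E$ of norm at most $\xi$. Suppose that $m_i+g_i\in\xfree$ for all $i$ and all typical tuples. Then a prescribed half of the samples contains points $p_1,\dots,p_q$ with $(p_i-m_i)_i$ typical, except with probability $\exp(-e^{\kappa d})$.
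\end{lemma}
\begin{proof}
We may decrease $\xi$. Let $f$ be the density of a Gaussian tuple whose $d$ coordinates are independent with law $\mathcal N(0,\Sigma/d)$. This tuple is typical with probability $1-o(1)$. Let $\varphi$ be $f$ restricted to typical tuples, and let $\varphi_S$ be its marginal on $(g_i)_{i\in S}$. The formula for the Gaussian density gives
\[
\varphi_S\le\Bigl(\frac d{2\pi e}\Bigr)^{d|S|/2}(\det\Sigma_S)^{-d/2}e^{C_\Sigma\xi d}.
\]
Also $\lambda\ge(d/(2\pi e\rho^2))^{d/2}$. So for small $\xi$ there is $\kappa>0$, with $e^{3\kappa}<1/\rho$, such that $\varphi_S\le(\lambda e^{-3\kappa d})^{|S|}$ for all nonempty $S$.

Take $q$ disjoint groups of $n'=\lceil ne^{-2\kappa d}\rceil$ samples each, and put
\[
Y=\Bigl(\frac{\mu(\xfree)}{n'}\Bigr)^q\sum\varphi(p_1-m_1,\dots,p_q-m_q),
\]
where $p_i$ ranges over group $i$. Then $\mathbb EY=\int\varphi=1-o(1)$. Sorting pairs of tuples by the set $S$ on which they agree,
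\[
\mathbb EY^2\le1+\sum_{S\ne\emptyset}\Bigl(\frac{\mu(\xfree)}{n'}\Bigr)^{|S|}\int\varphi_S^2\le1+2^qe^{-\kappa d}.
\]
Hence $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$ for large $d$. Since $n\ge\rho^{-d}$, half of the samples suffice for $2e^{\kappa d}$ independent repetitions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stretch}(a)]
By continuity, we can choose $\nu$ slightly below $\sqrt{1-\rho^2}$, $a$ slightly below $1$, and $r'$ slightly below $r$, so that
\[
b^2:=a^2(1-\nu^2)>\rho^2,\qquad W^2:=2a^2(1-\nu)<r'^2,\qquad s':=\frac{r'}{\sqrt{r'^2-W^2}}<s .
\]
Put $\ell=\sqrt{r'^2-W^2}$. Let $\sigma$ be a feasible $1$-clear path of length $L\le c_\delta+1$. Parameterize it by arc length and extend it as a constant after time $L$.

\emph{Step 1: anchors.} Let $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ at which
\[
t-t_i=\ell\qquad\text{or}\qquad(t-t_i)^2=\|\sigma(t)-\sigma(t_i)\|^2+W^2 .
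\]
Write $x_i=\sigma(t_i)$, $\Delta_i=t_{i+1}-t_i$, and $h_i=(\|x_{i+1}-x_i\|^2+W^2)^{1/2}$. In either case,
\begin{equation}\label{eq:hop}
\min\{\ell,W\}\le\Delta_i\le h_i\le s'\Delta_i\le r'.
\end{equation}
For $\tau\in[0,1]$, let $\bar x=(1-\tau)x_i+\tau x_{i+1}$ and $y=\sigma(t_i+\tau\Delta_i)$. Then $\|y-x_i\|\le\tau\Delta_i$ and $\|y-x_{i+1}\|\le(1-\tau)\Delta_i$. Using $\Delta_i\le h_i$, we get
\begin{equation}\label{eq:sag}
\begin{split}
\|y-\bar x\|^2&=(1-\tau)\|y-x_i\|^2+\tau\|y-x_{i+1}\|^2-\tau(1-\tau)\|x_{i+1}-x_i\|^2\\
&\le\tau(1-\tau)W^2 .
\end{split}
\end{equation}
Let $K$ be a constant chosen below, and let $M$ be the least positive multiple of $K$ with $t_M\ge L$. Then $t_M\le L+K\ell$ and $M=O(1+L)$.

\emph{Step 2: a sufficient condition.} We seek samples $p_i=x_i+w_i$ for $0<i<M$, with $w_0=w_M=0$, such that for all $i<M$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:want}
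\begin{gathered}
\|w_{i+1}-w_i\|^2\le W^2+\xi,\qquad
\|(1-\tau)w_i+\tau w_{i+1}\|^2\le a^2-\tau(1-\tau)W^2+\xi,\\
|\langle w_j,\sigma(t)-\sigma(t')\rangle|\le\xi\qquad\text{for }j\in\{i,i+1\},\ t,t'\in[t_i,t_{i+1}].
\end{gathered}
\end{equation}
These give $\|p_{i+1}-p_i\|^2\le h_i^2+5\xi$. Combined with \eqref{eq:sag}, the terms $\tau(1-\tau)W^2$ cancel, and
\[
\|(1-\tau)p_i+\tau p_{i+1}-y\|^2\le a^2+3\xi .
\]
Fix $\xi$ so that $a^2+3\xi<1$, $r'^2+5\xi<r^2$, and $s'\sqrt{1+5\xi/W^2}<s$. Consecutive points are then neighbors joined by collision-free edges. By \eqref{eq:hop}, the total length is at most $s(L+K\ell)$, as required.

\emph{Step 3: a Gaussian bridge.} Let $G_0,\dots,G_K$ be centered Gaussian variables with covariance $a^2\nu^{|i-j|}$. Then
\[
\Var(G_{i+1}-G_i)=W^2,\qquad\Var\bigl((1-\tau)G_i+\tau G_{i+1}\bigr)=a^2-\tau(1-\tau)W^2 .
\]
We can write $G_i=\alpha_iG_0+\alpha_{K-i}G_K+\tilde G_i$, where $\tilde G$ is independent of $(G_0,G_K)$ and
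\[
\alpha_i=\nu^i\,\frac{1-\nu^{2(K-i)}}{1-\nu^{2K}}\in[0,\nu^i].
\]
Let $\Sigma$ be the covariance of $(\tilde G_1,\dots,\tilde G_{K-1})$. For a set $S$ of $j\ge1$ interior indices, let $e_0,\dots,e_j$ be the gaps between successive elements of $\{0,K\}\cup S$. The largest gap is at least $K/(j+1)$, so the Markov property gives
\[
\det\Sigma_S=\frac{a^{2j}\prod_l(1-\nu^{2e_l})}{1-\nu^{2K}}\ge b^{2j}\bigl(1-\nu^{2K/(j+1)}\bigr).
\]
The last factor is at least $1-\nu^2$. So the bound exceeds $\rho^{2j}$ for all $j$ above a threshold that does not depend on $K$. For the finitely many smaller $j$, it does so once $K$ is large. Fix such a $K\ge2$ that also satisfies $16\nu^{K-1}\le\xi/2$.

\emph{Step 4: finding the samples.} Divide the anchors into blocks of $K$ steps, and let $\xi'>0$ be small. Assign to each block the span of the differences $\sigma(t)-\sigma(t')$, where $t,t'$ range over a grid of spacing $\xi'$ in its time interval. This subspace has bounded dimension, and every such difference with arbitrary times in the block lies within $2\xi'$ of it.

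For $i=K,2K,\dots,M-K$, apply Lemma \ref{lem:gram} to the first half of the samples. Use tolerance $\xi'$, the $1\times1$ matrix $a^2$, the point $x_i$, and the sum of the subspaces of the two adjacent blocks. This gives offsets $w_i$ with $\|w_i\|^2\le a^2+\xi'<1$. Condition on them.

Now consider one block, with indices shifted to $0,\dots,K$. Put
\[
w_i=\alpha_iw_0+\alpha_{K-i}w_K+g_i,\qquad g_0=g_K=0 .
\]
Suppose $(g_1,\dots,g_{K-1})$ is typical for $\Sigma$ with tolerance $\xi'$, where $E$ is spanned by the block's subspace together with $w_0$ and $w_K$. The inner products in \eqref{eq:want} are then $O(\xi')$. For $|u|,|u'|\le1$, put $A=u\alpha_i+u'\alpha_{i+1}$ and $A'=u\alpha_{K-i}+u'\alpha_{K-i-1}$. Then $|AA'|\le4\nu^{K-1}$, and
\begin{align*}
\|uw_i+u'w_{i+1}\|^2&\le(A^2+A'^2)a^2+2|AA'|+\Var(u\tilde G_i+u'\tilde G_{i+1})+O(\xi')\\
&\le\Var(uG_i+u'G_{i+1})+16\nu^{K-1}+O(\xi').
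\end{align*}
So for small $\xi'$ every typical tuple satisfies \eqref{eq:want}. In particular, all its points $x_i+w_i$ lie in $\xfree$. Lemma \ref{lem:gram}, applied to the second half of the samples with $m_i=x_i+\alpha_iw_0+\alpha_{K-i}w_K$, supplies such a tuple. A union bound over the $O(1+L)$ applications of the lemma finishes the proof. No independence between blocks is needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stretch}(b)]
We use a deterministic fact established by \citet{Janson15} in the proof of their Lemma 4.2. Suppose $p_0=\xinit,p_1,\dots,p_M=\xgoal$ are points of the sample set, consecutive ones are neighbors, and the connection ball of each is obstacle-free. Then \FMT returns a path of length at most $\sum_i\|p_{i+1}-p_i\|$.

Apply the construction of part (a) to a $\delta$-clear path, using $(1-r)\delta$ as the unit of length. The parameters become $\rho/(1-r)$ and $r/(1-r)$. The resulting points lie within $(1-r)\delta$ of the path, so their connection balls are obstacle-free and the fact applies.
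\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stretch}(c)]
Choose $0<W<\min\{w(\rho),r\}$ with $r/\sqrt{r^2-W^2}>s$. Put $\nu=1-W^2/2$ and $b^2=1-\nu^2$, so that $b<\rho$. Let $L=c_\delta$ be the length of the corridor. Consider a simple path of $M$ edges between neighbors from $\xinit$ to $\xgoal$, of total length $P$. Then $M\ge P/r\ge L/r$. Let $y_i\in\reals^{d-1}$ be the components of its vertices orthogonal to the axis, so that $y_0=y_M=0$ and $\|y_i\|\le1$.

Suppose first that $\sum_i\|y_i-y_{i-1}\|^2\ge MW^2$. Let $e_i$ be the length of edge $i$ minus its progress along the axis. Then $\|y_i-y_{i-1}\|^2\le e_i(2r-e_i)$. By concavity, the mean of the $e_i$ is at least $r-\sqrt{r^2-W^2}$. Thus $P-L\ge(P/r)(r-\sqrt{r^2-W^2})$, which gives $P>sL$.

A path with $P\le sL$ therefore has $\sum_i\|y_i-y_{i-1}\|^2<MW^2$, and hence
\begin{equation}\label{eq:innov}
\sum_{i=1}^M\|y_i-\nu y_{i-1}\|^2=\nu\sum_{i=1}^M\|y_i-y_{i-1}\|^2+(1-\nu)^2\sum_{i=1}^M\|y_i\|^2\le Mb^2 .
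\end{equation}
The map $(y_i)_{0<i<M}\mapsto(y_i-\nu y_{i-1})_{0<i<M}$ has Jacobian one, and \eqref{eq:innov} confines its image to a ball of radius $b\sqrt M$ in dimension $(d-1)(M-1)$. Each axial step ranges over an interval of length $2r$. So the expected number of these paths is at most
\[
\Biggl[2r\lambda\biggl(\frac{2\pi e\,Mb^2}{(d-1)(M-1)}\biggr)^{\frac{d-1}2}\Biggr]^{M-1}
\le\Biggl[d^{O(1)}\biggl(\frac{Mb^2}{(M-1)\rho^2}\biggr)^{\frac{d-1}2}\Biggr]^{M-1}.
\]
Since $b<\rho$, the bracket is at most $e^{-2\kappa d}$ for some $\kappa>0$ and all $M\ge L/r$, once $L$ and $d$ are large. Summing over $M$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neigh}]
Take $r_n$ as the unit of length, and put $r=1$, $\rho=1/\chi$, and $L=\|\xgoal-\xinit\|$. Then $\lambda\zeta_d\le\rho^{-d}$. Choose $W<\rho$ with $(1-W^2)^{-1/2}>s$, and repeat the preceding proof with $\nu=1$ and $b=W$. With this choice, \eqref{eq:innov} requires no bound on $\|y_i\|$, so the shape of $\xfree$ plays no role.
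\end{proof}

\end{document}
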